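# A Sharp Growth Restriction for Spatiotemporal Autoregressions of Compositional Data under Spectral-Radius Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panels of regional shares often contain many regions relative to their length. Eckardt and Otto (2025) develop quasi maximum likelihood inference for such panels when stability is imposed through a spectral radius and the numbers of regions and periods satisfy $n/T\to0$. Their model has no fixed effects, so this growth restriction looks removable. We show that it is sharp. Assume i.i.d. innovations with more than four moments and more than two support points, periodic regressors, and a uniform rank condition. Then $n/T\to0$ gives asymptotic normality at rate at least $\sqrt{nT}$ and valid sandwich standard errors, even if response variances grow exponentially in $n$. For Gaussian innovations and $n/T\to c$, every $t$ statistic is asymptotically within $O(\sqrt c)$ of normality in bounded Lipschitz distance. Conversely, for every $c>0$ we construct a three-part Gaussian model with directed, row-standardised weights and no regressors in which a cross-component $t$ statistic has a non-normal limit. Its distance from normality is at least of order $\min(1,\sqrt c)$, although the spectral radius tends to $1/2$.

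*Keywords: Spatiotemporal compositional data, spatial dynamic panels, directed networks, non-standard asymptotics*

## 1 Introduction

Shares of economic sectors or property types are recorded for many regions, but often over few periods. Eckardt and Otto (2025) model their isometric log-ratio (ilr) coordinates by a multivariate spatiotemporal autoregression, building on Yang and Lee (2017), and estimate it by quasi maximum likelihood (QML). Temporal stability is imposed by bounding the spectral radius of a companion matrix. Their normal limit theory postulates a central limit theorem for the score and requires $n/T\to0$. Their two applications have $(n,T)=(24,240)$ and $(2793,10)$, so it matters how far this restriction can be relaxed.

In spatial dynamic panels, the ratio $n/T$ usually enters through the bias caused by fixed effects (Yu et al., 2008). That theory assumes that the powers of the transition matrix are absolutely summable, uniformly in $n$, and Zhu et al. (2017) use a contraction condition. A spectral radius bound is much weaker, because non-normal matrices can amplify a shock for a long time before it decays (Trefethen and Embree, 2005). Under such a bound, Yin et al. (2021) study network autoregressions with node-specific coefficients and give central limit theorems for linear combinations of the score. Zheng and Cheng (2021) derive finite-sample error bounds for restricted vector autoregressions. Naeem et al. (2023) show that stable systems can have exponentially large covariates. Large systems are also known to generate long memory (Chevillon et al., 2018; Schennach, 2018).

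We know of no result that determines when the usual $t$ statistics are valid under the spectral radius condition. This paper shows that, under the assumptions of Section 3, the exact worst-case requirement is $n/T\to0$. The reason is unrelated to incidental parameters. A stable system of $n$ regions can remember a shock for order $n$ periods, and feedback between two balances can turn this memory into a bias of order $\sqrt{n/T}$ in a $t$ statistic. The failure resembles that of causality tests with integrated regressors (Sims et al., 1990), but all roots stay far from the unit circle.

Two examples show what the stability condition permits (Section 2). We then state the assumptions, the limit theory and the matching lower bound (Section 3), and close with limitations (Section 4). All proofs are in the Appendix.

## 2 Two Case Studies of Directed Regional Dynamics

The first case is the familiar Jordan block example. Regions lie along a river, and the single ilr coordinate of a two-part composition follows
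$$
y_{i,t}=0.6\,y_{i-1,t}+0.5\,y_{i,t-1}+u_{i,t},\qquad y_{0,t}=0 .
$$
The spectral radius is $1/2$ for every $n$. Yet the transfer function from region 1 to region $n$ is $0.6^{n-1}(1-z/2)^{-n}$, so the variance downstream grows exponentially in $n$. Theorem 3.1 covers this case.

The second case gives the lower bound. Fix $\gamma\in(0,1]$ and an integer $2\le k\le n/2$, and define
$$
w(x)=x\Big(1-\gamma k^{-1/2}\sqrt{1-x^2}\Big)=\sum_{j\ge1}w_jx^j. \tag{1}
$$
The $w_j$ are non-negative, sum to one and vanish for even $j$. We have $w_1=1-\gamma k^{-1/2}$, and $w_j\asymp \gamma k^{-1/2}j^{-3/2}$ for odd $j\ge3$.

Regions $1,\dots,k$ form a chain. Region $i$ gives weight $w_j$ to region $i-j$ for $j<i$, and gives the remaining weight $\bar w_i=\sum_{j\ge i}w_j$ to region $k+1$. Regions $k+1,\dots,n$ form a clique with equal weights. The resulting matrix $W$ is non-negative and row-standardised, with zero diagonal. The $n\times2$ matrix of ilr coordinates of a three-part composition follows
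$$
Y_t=WY_t\Psi_0+Y_{t-1}\Pi_0+E_t,\qquad
\Psi_0=-\frac12\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
\Pi_0=\frac12\begin{pmatrix}1&1\\0&1\end{pmatrix}, \tag{2}
$$
with independent standard normal innovations. The first balance drives the second, and there is no feedback. The spectral radius tends to $1/2$, but shocks travel along the chain for order $k$ periods.

## 3 Inference Framework for Spatiotemporal Compositional Data

### 3.1 Model and estimator

Let $y_t\in\mathbb R^m$, with $m=n(D-1)$, stack the ilr coordinates of $D$-part compositions, and put $N=mT$. The model is
$$
S(\Psi)y_t=X_t\beta+\sum_{\ell=1}^L(\Pi_\ell^\top\otimes I_n)\,y_{t-\tau_\ell}+u_t,\qquad S(\Psi)=I_m-\Psi^\top\otimes W. \tag{3}
$$
The number of parts, the lags $\tau_1<\dots<\tau_L$ and the dimension of $\beta$ are fixed. We observe $t=1-\tau_L,\dots,T$, and $T\to\infty$ with $n=n(T)$.

Let $\vartheta$ collect $\beta,\Psi,\Pi_1,\dots,\Pi_L$, let $\eta=(\vartheta,\sigma^2)$, and let $r_t(\vartheta)$ be the residual in (3). The QML estimator $\hat\eta$ maximises $\sum_{t=1}^T\ell_t(\eta)$ over $\Theta\times[\underline\sigma^2,\overline\sigma^2]$, where $\underline\sigma^2>0$ and
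$$
\ell_t(\eta)=\log|\det S(\Psi)|-\frac m2\log\sigma^2-\frac{\|r_t(\vartheta)\|^2}{2\sigma^2}.
$$
Put $\hat{\mathcal J}=-\sum_t\nabla^2\ell_t(\hat\eta)$ and $\hat{\mathcal I}=\sum_t\nabla\ell_t(\hat\eta)\nabla\ell_t(\hat\eta)^\top$. The $t$ statistic of a contrast $v\neq0$ is
$$
\mathsf t(v)=\frac{v^\top(\hat\eta-\eta_0)}{(v^\top\hat\Sigma v)^{1/2}},\qquad \hat\Sigma=\hat{\mathcal J}^{-1}\hat{\mathcal I}\hat{\mathcal J}^{-1}.
$$
For Gaussian innovations, all statements below also hold with $\hat\Sigma=\hat{\mathcal J}^{-1}$.

### 3.2 Assumptions and asymptotic results

We begin with the innovations and regressors.

**Assumption 1.** The entries of all $u_t$ are i.i.d. Their law does not depend on $n$ and has more than two support points. It has mean zero, variance $\sigma_0^2$, and a finite moment of order $4+\epsilon_0$ for some $\epsilon_0\in(0,4]$. The regressors, if any, are non-random and periodic in $t$, with a period not depending on $n$. The process $y_t$ is the causal solution of (3) on $\mathbb Z$.

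This is stronger than the condition of Eckardt and Otto, who require only uncorrelatedness across regions and allow stochastic regressors. It covers the intercepts and Fourier terms in their applications. The next condition consists of their Assumptions 3 and 4, together with interiority.

**Assumption 2.** The set $\Theta$ is compact and $\eta_0$ is an interior point of the parameter space. The non-zero matrix $W$ is non-random with zero diagonal. Both $W$ and $S(\Psi)^{-1}$ have absolute row and column sums bounded uniformly in $n$ and $\Theta$. The reduced-form companion matrix has spectral radius at most $\rho<1$, uniformly in $n$ and $\Theta$.

To state the rank condition, let $\mathrm E_{t-1}$ denote expectation given the past. For a parameter increment $a$, define $p_t(a)=-\mathrm E_{t-1}r_t(\vartheta_0+a)$, which is linear in $a$.

**Assumption 3.** There is $c_0>0$ such that $\sum_{t=1}^T\mathrm E\|p_t(a)\|^2\ge c_0N\|a\|^2$ for all $a$ and all large $T$.

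This is the usual requirement that the regressors, the temporal lags and the predictable part of the spatial lag are not asymptotically collinear. It replaces the rank and information conditions of Eckardt and Otto. No upper bound on the moments of $y_t$ is imposed.

In the first case study, $p_t(a)=(a_\pi I+0.5a_\psi WS^{-1})y_{t-1}$. This matrix has $a_\pi$ on its diagonal and $0.5a_\psi$ on its subdiagonal, and $\operatorname{Var}(y_t)$ is bounded below. Hence Assumption 3 holds there.

Define $\mathcal J=-\sum_t\mathrm E\nabla^2\ell_t(\eta_0)$, $\mathcal I=\sum_t\operatorname{Var}\nabla\ell_t(\eta_0)$ and $\Sigma=\mathcal J^{-1}\mathcal I\mathcal J^{-1}$.

**Theorem 3.1.** *Under Assumptions 1–3 and $n/T\to0$,*
$$
\Sigma^{-1/2}(\hat\eta-\eta_0)\xrightarrow{d}\mathcal N(0,I),\qquad \|\Sigma\|=O\big((nT)^{-1}\big),
$$
*and $\mathsf t(v_T)\xrightarrow{d}\mathcal N(0,1)$ for every non-random sequence of contrasts. The growth restriction can be dropped if $W$ is similar to a symmetric matrix through matrices of bounded condition number.*

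The rate $\sqrt T$ of Eckardt and Otto thus improves to at least $\sqrt{nT}$, and the central limit theorem for the score is derived. The last sentence of the theorem covers row-standardised contiguity matrices with bounded degrees.

To quantify what happens beyond $n/T\to0$, let $Z\sim\mathcal N(0,1)$ and define
$$
d(\mathsf t)=\sup\{|\mathrm E\phi(\mathsf t)-\mathrm E\phi(Z)|:\ |\phi|\le1,\ \operatorname{Lip}(\phi)\le1\}.
$$

**Theorem 3.2.** *Let Assumptions 1–3 hold with Gaussian innovations, and let $\limsup n/T\le c$. For every non-random sequence of contrasts,*
$$
\limsup_{T\to\infty} d\big(\mathsf t(v_T)\big)\le C\sqrt c ,
$$
*where $C$ depends only on the constants in the assumptions and the fixed dimensions and lags of the model.*

The main result is that neither the growth restriction nor this order can be improved.

**Theorem 3.3.** *There are absolute constants $\gamma\in(0,1]$, $H_0$ and $C$ with the following property. Let $n/T\to c\in(0,\infty)$, and put $H=\max(H_0,2/c)$ and $k=\lfloor n/(cH)\rfloor$. Generate the data by (1)–(2), and estimate all entries of $\Psi$ and $\Pi$, together with $\sigma^2$, over a fixed small neighbourhood of the true value. Then:*

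*(i) Assumptions 1–3 hold for all large $n$, with $\rho=0.6$.*

*(ii) The $t$ statistic of $\pi_{21}-\psi_{21}$ converges in distribution to a variable $\mathsf t_\infty$ with*
$$
\mathrm E\,\mathsf t_\infty<0,\qquad \mathrm E\,\mathsf t_\infty^2>1,\qquad d(\mathsf t_\infty)\ge C^{-1}\min(1,\sqrt c).
$$

*(iii) The true value of this contrast is zero, and $n^2(\hat\pi_{21}-\hat\psi_{21})$ converges in distribution to a variable with negative mean.*

For all $c\le2/H_0$ the theorem uses the same weight matrices, those with $k=\lfloor n/2\rfloor$. In this single model, the limiting distance from normality is therefore of exact order $\sqrt c$ as $c\downarrow0$.

### 3.3 Interpretation

The contrast in Theorem 3.3 measures feedback from the second balance to the first. Since $\mathrm E\,\mathsf t_\infty^2>1$, there is a nominal level at which the two-sided test finds this non-existent feedback too often, however long the panel. By (iii), no deterministic rescaling of the estimator has a non-degenerate centred normal limit. Changing the ilr basis only transforms the contrast, so it does not help.

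The example does not contradict Theorem 3.2 of Eckardt and Otto, whose growth restriction it violates. It shows that their standard errors cannot be justified on the basis of Assumptions 1–3 under $\limsup n/T\le c$ for any $c>0$.

## 4 Conclusion

Under Assumptions 1–3, $n/T\to0$ is sufficient for standard QML inference and, in the worst case, necessary. Symmetrisable weights need no growth restriction. For directed weights, a small spectral radius does not by itself justify the usual standard errors when $n$ is comparable to $T$.

The weight matrix in the lower bound is designed for the purpose, and the parameters are chosen so that shocks neither grow nor decay geometrically along the chain. The constants are not optimised, and we do not claim that the distortion is large at conventional levels. We have not analysed HAC variance estimators. It remains open whether two-part compositions with row-standardised weights and no regressors can show the same failure of $t$ statistics.

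## Appendix: Proofs of the theorems

We rescale so that $\sigma_0^2=1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Hilbert–Schmidt norm. Bounded row and column sums imply a bounded operator norm.

Let $S_0=S(\Psi_0)$ and $M_a=(\Psi_a^\top\otimes W)S_0^{-1}$, where $\Psi_a$ is the $\Psi$-component of $a$. Then $\|M_a\|\le C\|a\|$ and
$$
r_t(\vartheta_0+a)=(I-M_a)u_t-p_t(a).
$$
Stack $p_1(a),\dots,p_T(a)$ as $p(a)=\bar p(a)+\mathcal G_au$, where $\bar p(a)$ is non-random and $u$ is the whole innovation sequence. Put $\Gamma(a)=\|p(a)\|^2$.

For an increment $h=(a,b)$ of $(\vartheta,\sigma^2)$, define $|h|_T^2=\mathrm E\Gamma(a)+Nb^2$. Assumption 3 gives $\|h\|\le CN^{-1/2}|h|_T$. *Normalised coordinates* are coordinates in a $|\cdot|_T$-orthonormal basis. The $t$ statistics do not depend on the choice of coordinates.

Let $K_h=M_a+bI/2$, with symmetric part $K_h^s$. The score in direction $h$ is $s(h)=\sum_ts_t(h)$, where
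$$
s_t(h)=u_t^\top p_t(a)+u_t^\top K_hu_t-\operatorname{tr}K_h .
$$
With $\varepsilon$ a generic innovation, the summed conditional negative Hessian and conditional score variance are the quadratic forms
$$
\begin{aligned}
\tilde{\mathcal J}(h)&=\Gamma(a)+2T\|K_h^s\|_F^2,\\
\tilde{\mathcal I}(h)&=\tilde{\mathcal J}(h)+2\mathrm E\varepsilon^3\sum_tp_t(a)^\top\operatorname{diag}K_h+T(\mathrm E\varepsilon^4-3)\|\operatorname{diag}K_h\|^2 .
\end{aligned}\tag{4}
$$
Their expectations are $\mathcal J$ and $\mathcal I$. The covariance matrix of $(\varepsilon,\varepsilon^2)$ is non-singular, so $\tilde{\mathcal I}(h)\asymp\tilde{\mathcal J}(h)$. Also $Nb^2\le8T\|K_h^s\|_F^2+C\,\mathrm E\Gamma(a)$. Hence $\mathcal J(h)\asymp\mathcal I(h)\asymp|h|_T^2$. Moreover, on the event
$$
\mathcal E_\epsilon=\{\Gamma(a)\ge\epsilon\,\mathrm E\Gamma(a)\text{ for all }a\},
$$
both $\tilde{\mathcal J}$ and $\tilde{\mathcal I}$ have bounded inverses in normalised coordinates.

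**Lemma A.1.** *Under Assumptions 1 and 2,*
$$
\|\mathcal G_a\|^2\le\frac{1+\rho}{1-\rho}\,\frac{m\tau_L+1}{T}\,\|\mathcal G_a\|_F^2,\qquad
\operatorname{Var}\Gamma(a)\le C\|\mathcal G_a\|^2\,\mathrm E\Gamma(a).
$$

*Proof.* Let $A(z)=S_0-\sum_\ell(\Pi_{\ell,0}^\top\otimes I)z^{\tau_\ell}$. The transfer function of $p_t(a)$ is $\Phi_a(z)=A_a(z)A(z)^{-1}-M_a$, where $A_a$ is a matrix polynomial of degree at most $\tau_L$. By Cramer's rule, every entry of $\Phi_a$ has the form
$$
P(z)\Big/\prod_{j\le m\tau_L}(1-\lambda_jz),\qquad \deg P\le m\tau_L,
$$
where the $\lambda_j$ are the companion eigenvalues.

Put $\lambda_{m\tau_L+1}=0$. The classical Takenaka–Malmquist functions (Ninness and Gustafsson, 1997)
$$
\frac{\sqrt{1-|\lambda_j|^2}}{1-\lambda_jz}\prod_{i<j}\frac{z-\bar\lambda_i}{1-\lambda_iz},\qquad j=1,\dots,m\tau_L+1,
$$
form an orthonormal basis of this space in $L^2$ of the unit circle. On the circle, each has squared modulus at most $(1+\rho)/(1-\rho)$. Apply the Cauchy–Schwarz inequality to each entry of $\Phi_a$ and sum over the entries. The first claim follows, because $\|\mathcal G_a\|\le\sup_{|z|=1}\|\Phi_a(z)\|_F$ and $\|\mathcal G_a\|_F^2$ is $T$ times the mean of $\|\Phi_a\|_F^2$ over the circle.

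For the second claim, the variance formula for linear and quadratic forms gives
$$
\operatorname{Var}\Gamma(a)\le C\big(\|\mathcal G_a^*\mathcal G_a\|_F^2+\|\mathcal G_a^*\bar p(a)\|^2\big)\le C\|\mathcal G_a\|^2\,\mathrm E\Gamma(a).\qquad\square
$$

The next lemma needs no growth restriction.

**Lemma A.2.** *Let Assumptions 1–3 hold and fix $\epsilon>0$. In normalised coordinates, $s$, $\tilde{\mathcal J}$ and $\tilde{\mathcal I}$ are $O_p(1)$, and*
$$
\sum_t\mathrm E\|s_t\|^{2+\epsilon_0/2}\to0 .
$$
*On $\mathcal E_\epsilon$,*
$$
\hat\eta-\eta_0=\tilde{\mathcal J}^{-1}s+o_p(1),\qquad
\hat{\mathcal J}=\tilde{\mathcal J}+o_p(1),\qquad
\hat{\mathcal I}=\tilde{\mathcal I}+o_p(1).
$$

*Proof.* Tightness follows from $\mathcal J(h)\asymp\mathcal I(h)\asymp|h|_T^2$.

**Step 1: Localisation.** Write $\sum_t\|r_t(\vartheta_0+a)\|^2=T\|I-M_a\|_F^2+\Gamma(a)+\Xi(a)$, where
$$
\Xi(a)=\sum_t\big\{\|(I-M_a)u_t\|^2-\|I-M_a\|_F^2-2u_t^\top(I-M_a)^\top p_t(a)\big\}.
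$$
Expand $M_a$ in the standard basis and $p_t(a)$ in a normalised basis. Second moments of the finitely many resulting martingales give $\Xi(0)=O_p(N^{1/2})$ and $|\Xi(a)-\Xi(0)|\le O_p(1)|h|_T$, uniformly over the parameter space.

With $B_h=(I-M_a)^\top(I-M_a)/(1+b)$, the log-likelihood ratio of $\eta_0+h$ to $\eta_0$ equals
$$
-\frac T2(\operatorname{tr}B_h-m-\log\det B_h)-\frac{\Gamma(a)+\Xi(a)-\Xi(0)-b\,\Xi(0)}{2(1+b)} .
$$
The eigenvalues of $B_h$ are positive and bounded, so $\operatorname{tr}B_h-m-\log\det B_h\ge C^{-1}\|B_h-I\|_F^2$. In addition, $mb^2\le C\|B_h-I\|_F^2+Cm\|a\|^2$. On $\mathcal E_\epsilon$ the ratio is therefore at most $-C_\epsilon^{-1}|h|_T^2+O_p(1)|h|_T$. Consequently $|\hat\eta-\eta_0|_T=O_p(1)$ on that event, and the first-order condition holds there up to an event of vanishing probability.

**Step 2: Hessian.** For a normalised basis $(e_j)$ of the $a$-space, put
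$$
\zeta_t=T^{-1}+N^{-1}\|u_t\|^2+\sum_j\|p_t(e_j)\|^2 .
$$
Periodicity gives $\mathrm E\|p_t(e_j)\|^2\le C/T$. A linear process in i.i.d. variables with four moments satisfies $\mathrm E\|p_t\|^4\le C(\mathrm E\|p_t\|^2)^2$. Thus $\mathrm E\zeta_t^2\le C/T^2$.

Consider a bounded normalised neighbourhood of $\eta_0$ and a direction $h$ with $|h|_T\le1$. There we have
$$
\|r_t\|^2\le CN\zeta_t,\qquad \|M_au_t+p_t(a)\|^2\le C\zeta_t,\qquad |b|\le N^{-1/2},
$$
and the $j$th derivative of the log-determinant is $O(mN^{-j/2})$. Since $r_t$ is affine in $\vartheta$, differentiation gives
$$
\|\nabla^2\ell_t\|\le C\zeta_t,\qquad \|\nabla^3\ell_t\|\le CN^{-1/2}\zeta_t .
$$
The martingale $-\sum_t\nabla^2\ell_t(\eta_0)-\tilde{\mathcal J}$ has second moment $O(1/T)$. The negative Hessian is therefore $\tilde{\mathcal J}+o_p(1)$ uniformly on the neighbourhood. This proves the expansions of $\hat\eta$ and $\hat{\mathcal J}$.

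**Step 3: Outer product.** By Step 2,
$$
\sum_t\|\nabla\ell_t(\hat\eta)-s_t\|^2=O_p\Big(\sum_t\zeta_t^2\Big)=o_p(1)\quad\text{on }\mathcal E_\epsilon .
$$
Let $\kappa=2+\epsilon_0/2$. The inequalities of Whittle (1960) for linear and quadratic forms give, for $|h|_T\le1$,
$$
\mathrm E|s_t(h)|^\kappa\le C\big(\mathrm E\|p_t(a)\|^\kappa+\|K_h\|_F^\kappa\big)\le CT^{-\kappa/2}.
$$
This proves the moment claim. The martingale inequality of von Bahr and Esseen (1965), with exponent $\kappa/2\in(1,2]$, then gives
$$
\mathrm E\Big|\sum_ts_t(h)^2-\tilde{\mathcal I}(h)\Big|^{\kappa/2}\le CT^{1-\kappa/2}\to0.\qquad\square
$$

### Proof of Theorem 3.1

Let $\varpi=\sup_{a\ne0}\|\mathcal G_a\|^2/\mathrm E\Gamma(a)$. Lemma A.1 gives $\varpi\le Cn/T$. For $|h|_T\le1$, the term in (4) that is linear in $p_t(a)$ has variance at most $C\|\mathcal G_a\|^2T\|K_h\|_F^2\le C\varpi$. Lemma A.1 and polarisation now yield, in normalised coordinates,
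$$
\mathrm E\|\tilde{\mathcal J}-\mathcal J\|^2+\mathrm E\|\tilde{\mathcal I}-\mathcal I\|^2+\mathrm P(\mathcal E_{1/2}^c)\le C\varpi. \tag{5}
$$

If $\varpi\to0$, the conditional variances converge, and Lemma A.2 supplies Lyapunov's condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $\mathcal I^{-1/2}s\to\mathcal N(0,I)$. Lemma A.2 then gives the limits of the estimator and of the $t$ statistics.

Returning to the original coordinates multiplies $\Sigma^{-1/2}(\hat\eta-\eta_0)$ by a non-random orthogonal matrix, which preserves the limit. The bound on $\|\Sigma\|$ follows from $\|h\|\le CN^{-1/2}|h|_T$.

In the symmetrisable case, $A(z)$ is similar, with bounded condition number, to a block-diagonal matrix whose blocks have order $D-1$. On $|z|=1$, each block has bounded entries and a determinant of modulus at least $C^{-1}(1-\rho)^{(D-1)\tau_L}$. Hence $\|\mathcal G_a\|\le C\|a\|$ and $\varpi\le C/N\to0$, whatever the growth of $n$. $\square$

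### Proof of Theorem 3.2

Here $\tilde{\mathcal I}=\tilde{\mathcal J}$. Choose coordinates with $\mathcal J=I$, which differ from normalised ones by a map of bounded condition number, and take $\|v\|=1$. On $\mathcal E_{1/2}$, Lemma A.2 gives
$$
\mathsf t(v)=\frac{v^\top\tilde{\mathcal J}^{-1}s}{(v^\top\tilde{\mathcal J}^{-1}v)^{1/2}}+o_p(1),\qquad
|\mathsf t(v)-v^\top s|\le C\|\tilde{\mathcal J}-I\|\,\|s\|+o_p(1).
$$
By (5) and the Cauchy–Schwarz inequality, $d(\mathsf t(v))\le d(v^\top s)+C\sqrt{n/T}+o(1)$.

The variable $F=v^\top s$ is a centred quadratic polynomial in Gaussian variables with variance one. Diagonalising it gives $F=\sum_j\{\lambda_j(Z_j^2-1)+\nu_jZ_j\}$ with independent standard normal $Z_j$. For the corresponding direction $h=(a,b)$,
$$
\max_j|\lambda_j|\le\|\mathcal G_a\|+\|K_h\|\le C\sqrt{n/T}.
$$
Gaussian integration by parts gives $\mathrm E[F\phi(F)]=\mathrm E[\Upsilon\phi'(F)]$, where $\Upsilon=\sum_j(\lambda_jZ_j+\nu_j)(2\lambda_jZ_j+\nu_j)$. We have $\mathrm E\Upsilon=1$ and $\operatorname{Var}\Upsilon\le9\max_j\lambda_j^2$. By Stein's method (Nourdin and Peccati, 2012), the total variation distance of $F$ from $Z$ is at most $2\mathrm E|\Upsilon-1|\le C\sqrt{n/T}$. $\square$

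### Proof of Theorem 3.3

The constants $\gamma$ and $H_0$ are chosen in Step 6. In Steps 1–5 they are fixed, $T/k\to H$ and $n=O(k)$.

**Step 1: Stability.** Write
$$
W=\begin{pmatrix}W_1&\bar w e_1^\top\\0&W_0\end{pmatrix},\qquad W_1=w(\Lambda),
$$
where $\Lambda$ is the $k\times k$ lower shift. Both diagonal blocks have row and column sums at most one. Also $\|\bar w\|_1\le1+Ck^{-1/2}\sum_{i\le k}i^{-1/2}\le C$. Neumann series for the diagonal blocks therefore bound the row and column sums of $S(\Psi)^{-1}$ near $\Psi_0$.

The eigenvalues of $W$ are $0$, $1$ and $-1/(n-k-1)$. At $\vartheta_0$, an eigenvalue $\lambda$ gives the companion root $1/(2+\lambda)$. By continuity, Assumption 2 holds with $\rho=0.6$ on a fixed neighbourhood for all large $n$. Assumption 1 is immediate.

**Step 2: Transfer functions.** Let $z$ stand for the time lag and put $R=2(2I+W-zI)^{-1}$. The two balances are
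$$
y^{(1)}=Ru^{(1)},\qquad y^{(2)}=Ru^{(2)}+\tfrac z2R^2u^{(1)} .
$$
From now on, multiply all variables of chain region $i$ by $(-1)^i$. As $w$ is odd, the chain block of $R$ becomes $R_1=r(\Lambda,z)$, where
$$
r(x,z)=\frac{2}{2-w(x)-z}.
$$
Take $x=e^{-(1+\mathrm i\xi)/k}$ and $z=e^{-\mathrm i\omega/k}$ with $|\xi|,|\omega|\le\pi k$. We claim that, for large $k$,
$$
k\,|2-w(x)-z|\ge C^{-1}\big(|\xi+\omega|+(1+|\xi|)^{1/2}\big). \tag{6}
$$

To prove this, write $2-w(x)-z=(2-x-z)+\gamma k^{-1/2}x\sqrt{1-x^2}$. If $|\xi|\le\pi k/8$, the first summand has non-negative real part, and the second has argument at most $3\pi/8$ in modulus. Otherwise the real part of the first is bounded away from zero, while the second is $o(1)$. In both cases,
$$
|2-w(x)-z|\ge C^{-1}k^{-1/2}|1-x|^{1/2}\asymp k^{-1}(1+|\xi|)^{1/2}.
$$
The triangle inequality then gives $|2-x-z|\le C|2-w(x)-z|$.

Next, $2-x-z=1-xz+(1-x)(1-z)$ and $|(1-x)(1-z)|\le\operatorname{Re}(2-x-z)$. Hence $|1-xz|\le2|2-x-z|$. If $|\xi+\omega|\le\pi k$, then $|1-xz|\ge C^{-1}|\xi+\omega|/k$. If not, one of $|\xi|,|\omega|$ exceeds $\pi k/2$, and $\operatorname{Re}(2-x-z)\ge1$. This proves (6).

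Since $k|1-z|\le|\xi+\omega|+|\xi|$, inequality (6) gives $|r|+|(1-z)r^2|\le Ck$, and hence $|(1-z)r|\le C\sqrt k$. Conjugation by $\operatorname{diag}(e^{-i/k})_{i\le k}$ shows that $\|\phi(\Lambda)\|\le e\sup_{|x|=e^{-1/k}}|\phi(x)|$ for every $\phi$ analytic in the unit disc.

The clique block $R_0$ of $R$ has norm at most $4$ on $|z|=1$. With $\bar w$ carrying the sign change, the off-diagonal blocks of $R$ and $R^2$ are
$$
-\tfrac12R_1\bar we_1^\top R_0\qquad\text{and}\qquad-\tfrac12\big(R_1^2\bar we_1^\top R_0+R_1\bar we_1^\top R_0^2\big). \tag{7}
$$
Therefore, uniformly on $|z|=1$,
$$
\|R\|\le Ck,\qquad\|(1-z)R^2\|\le Ck,\qquad\|(1-z)R\|\le C\sqrt k. \tag{8}
$$

**Step 3: Scaling limit of the second balance.** Write $(2-w(x)-z)^{-2}=\sum_{j,l}g_{jl}x^jz^l$, and set $g_k(\alpha,\theta)=g_{\lfloor k\alpha\rfloor,\lfloor k\theta\rfloor}$ for $\alpha,\theta\ge0$. Let $f_\theta$ be the density of $\theta+\gamma^2\theta^2/Z^2$. Its Laplace transform is $\exp\{-\theta(\zeta+\gamma\sqrt{2\zeta})\}$. Put
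$$
g(\alpha,\theta)=\theta f_\theta(\alpha).
$$
Both kernels are extended by zero outside the positive quadrant. Note that $g$ vanishes unless $0<\theta<\alpha$.

With $\zeta=1+\mathrm i\xi$, the Fourier transform of $e^{-\alpha}g_k$ satisfies
$$
\frac{1-x}{\zeta}\,\frac{1-z}{\mathrm i\omega}\,(2-w(x)-z)^{-2}\longrightarrow\big(\mathrm i\omega+\zeta+\gamma\sqrt{2\zeta}\big)^{-2}
$$
pointwise. The limit is the transform of $e^{-\alpha}g$. By Parseval's identity,
$$
\|e^{-\alpha}g_k\|_2^2=\frac{1+o(1)}{4\pi^2}\int_{[-\pi k,\pi k]^2}\big|k(2-w(x)-z)\big|^{-4}\,d\xi\,d\omega .
$$
The right side of (6), raised to the power $-4$, is integrable on $\mathbb R^2$. So the norms converge by dominated convergence. Pointwise convergence together with convergence of norms gives
$$
e^{-\alpha}g_k\to e^{-\alpha}g\quad\text{in }L^2. \tag{9}
$$
In particular, each column of $R_1^2$ has mean squared norm $O(k^2)$ on $|z|=1$. The Cauchy–Schwarz inequality on the torus gives $O(k)$ for each column of $R_1$.

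Let $\mathbf y$ stack $y^{(2)}_{t-1}$ for $t=1,\dots,T$. Its leading part, supported on the chain, is
$$
2\sum_{j<i}\sum_{l\ge0}g_{jl}\,u^{(1)}_{i-j,\,t-2-l}.
$$
By the column bounds, (7) and $\|\bar w\|_1\le C$, the remainder has expected squared norm $O(k^2)$ per period, hence $O(k^3)$ in total.

Let $\mathcal B$ be Gaussian white noise on $[0,1]\times\mathbb R$. Realise the chain innovations as
$$
u^{(1)}_{i,t}=k\,\mathcal B\Big(\big(\tfrac{i-1}k,\tfrac ik\big]\times\big(\tfrac{t-1}k,\tfrac tk\big]\Big).
$$
Let $G$ be the operator on $L^2([0,1]\times\mathbb R)$ with kernel $g(\alpha-\alpha',\theta-\theta')\mathbf 1\{0\le\theta\le H\}$, and define
$$
X=G\mathcal B,\qquad U=\int X\,d\mathcal B,\qquad V=\int X^2 .
$$
Here $U$ is an Itô integral in time, and $V>0$ almost surely.

On each cell, the kernel of the leading part is a translate of $g_k$ by $O(1/k)$. By (9) and continuity of translations in $L^2$, the operator mapping innovations to $\mathbf y/(2k^2)$ converges to $G$ in Hilbert–Schmidt norm, under the isometric identification of vectors with step functions. The Itô isometry then yields
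$$
\frac{\mathbf y^\top u^{(1)}}{2k^2}\xrightarrow{p}U,\qquad \frac{\|\mathbf y\|^2}{4k^4}\xrightarrow{p}V,\qquad \frac{\mathrm E\|\mathbf y\|^2}{4k^4}\to \mathrm EV. \tag{10}
$$

**Step 4: The remaining regressors.** As in Sims et al. (1990), we separate the regressors by order of magnitude. Let $Q=(2I+W)^{-1}$ and $\Delta=I-Q$, so that $WQ=2\Delta-I$. We have $\mathrm E_{t-1}y_t^{(1)}=Qy_{t-1}^{(1)}$ and $\mathrm E_{t-1}y_t^{(2)}=Q(y_{t-1}^{(1)}+y_{t-1}^{(2)})$. In the first equation, $p_t(a)$ is therefore
$$
d_0y^{(2)}_{t-1}+d_1\Delta y^{(2)}_{t-1}+d_2y^{(1)}_{t-1}+d_3\Delta y^{(1)}_{t-1}. \tag{11}
$$
In terms of the parameter increments,
$$
(d_0,d_1,d_2,d_3)=(\pi_{21}-\psi_{21},\ 2\psi_{21},\ \pi_{11}-\psi_{11}-\psi_{21},\ 2\psi_{11}+2\psi_{21}).
$$
This is an invertible linear map. The second equation has the same form, with its own four coefficients.

Let $\mathcal V_k(\mathbf d)$ be the expected squared norm of (11), where $\mathbf d=(d_0,\dots,d_3)$. As $k\to\infty$, $w(x)\to x$ coefficientwise. Keep only the chain regions and their innovations, and put $q=1/(2-x)$. Along any sequence $\mathbf d_k\to\mathbf d$, Fatou's lemma gives
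$$
\liminf k^{-1}\mathcal V_k(\mathbf d_k)\ge4\sum_{l\ge0}\big(\|q^{l+1}b_0\|_2^2+\|q^{l+1}(b_1+lb_0)\|_2^2\big). \tag{12}
$$
Here $b_0=d_0+d_1(1-q)$, $b_1=d_2+d_3(1-q)$, and the norms are those of $L^2$ on $|x|=1$. The right side is positive whenever $\mathbf d\neq0$. Compactness of the unit sphere proves Assumption 3, and hence (i).

The right side of (12) is infinite if $d_0=0$ and $(d_1,d_2)\ne0$. Indeed, take $x=e^{\mathrm i\varphi}$ with $l^{-1/2}\le\varphi\le2l^{-1/2}$. Then $|q|^{-2}\le1+8/l$ and $|1-q|\asymp l^{-1/2}$. For large $l$, both $|q|^{l+1}$ and $|b_1+lb_0|$ are bounded away from zero on this arc, so the $l$th term is at least of order $l^{-1/2}$.

Let $\mathcal G_{\mathbf d}$ be the stacked operator of (11) for a unit vector $\mathbf d$ with $d_0=0$. The identity $z\Delta R=2Q-(1-z)R$ and (8) give
$$
\frac{\|\mathcal G_{\mathbf d}\|^2}{\|\mathcal G_{\mathbf d}\|_F^2}\le C\,\frac{k^2(d_1^2+d_2^2)+k}{T\,\mathcal V_k(\mathbf d)}\longrightarrow0\quad\text{uniformly in }\mathbf d. \tag{13}
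$$
To see the convergence, pass to a subsequence along which $\mathbf d$ converges. If the limit has $(d_1,d_2)\ne0$, the numerator is $O(k^2)$ and the denominator is of larger order. Otherwise the numerator is $o(k^2)$ and the denominator is at least of order $k^2$.

**Step 5: Limit of the statistic.** By (13) and Lemma A.1, the normalised Gram matrix on the subspace $d_0=0$ converges in probability to the identity.

Its cross-products with $\mathbf y$ vanish. To see this, let $\mathcal Y$ be the operator of $\mathbf y$, and scale $\mathcal Y$ and $\mathcal G_{\mathbf d}$ to unit Hilbert–Schmidt norm. The cross-product has variance at most $2\|\mathcal G_{\mathbf d}\|^2\to0$ and mean $\operatorname{tr}(\mathcal Y^*\mathcal G_{\mathbf d})$. By Step 3, for each $\epsilon>0$ and all large $k$, the operator $\mathcal Y$ is within $\epsilon$ in Hilbert–Schmidt norm of an operator of some fixed rank $J_\epsilon$. The mean is therefore at most $\epsilon+(1+\epsilon)J_\epsilon^{1/2}\|\mathcal G_{\mathbf d}\|$ in modulus, and so tends to zero.

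For each equation, take the normalised $d_0$-direction and a normalised basis of $\{d_0=0\}$. This basis is asymptotically orthonormal, and in it
$$
\Gamma\xrightarrow{p}\operatorname{diag}(V/\mathrm EV,\ I_3,\ V/\mathrm EV,\ I_3).
$$
Since $V>0$, we have $\liminf_T\mathrm P(\mathcal E_\epsilon)\to1$ as $\epsilon\downarrow0$, and Lemma A.2 applies.

The $d_0$-direction of the first equation changes only $\pi_{21}$, so it has $K_h=0$. By (4), it is asymptotically orthogonal under $\tilde{\mathcal J}=\tilde{\mathcal I}$ to all the other basis directions, including that of $\sigma^2$. The contrast $\pi_{21}-\psi_{21}$ vanishes on those other directions. Lemma A.2 and (10) now give, for either variance estimator,
$$
\mathsf t\xrightarrow{d}\mathsf t_\infty=\frac U{\sqrt V},\qquad 2k^2(\hat\pi_{21}-\hat\psi_{21})\xrightarrow{d}\frac UV. \tag{14}
$$

**Step 6: The limit is not normal.** In this step, constants may depend on $\gamma$ but not on $H$. Define
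$$
\nu_j=\int_0^1\!\!\int_0^1\theta^j(1-\alpha)f_\theta(\alpha)^2\,d\alpha\,d\theta,\qquad j=2,4,6 .
$$
Let $f$ be the density of $Z^{-2}$. A change of variables gives
$$
\gamma^2\nu_j=\int_0^1\!\!\int_0^\infty\theta^{j-2}(1-\theta-\gamma^2\theta^2y)_+f(y)^2\,dy\,d\theta\ \longrightarrow\ \frac{\|f\|_2^2}{j(j-1)}\qquad(\gamma\downarrow0).
$$
Since $5/144-1/30=1/720>0$, we can fix $\gamma$ such that
$$
5\nu_4^2>2\nu_2\nu_6. \tag{15}
$$

The densities $f_\theta$ form a convolution semigroup, so $g*g=\theta^3f_\theta/6$ and $g*g*g=\theta^5f_\theta/120$. These are the kernels of $G^2$ and $G^3$ at times in $[1,H]$, and they dominate those non-negative kernels at times in $[0,1]$. With Hilbert–Schmidt inner products and $\mu=\mathrm EV=\|G\|_F^2=\nu_2H$, we obtain
$$
\langle G^2,G\rangle=\frac{\nu_4H}{6}+O(1),\quad
\|G^2\|_F^2=\frac{\nu_6H}{36}+O(1),\quad
\langle G^3,G\rangle=\frac{\nu_6H}{120}+O(1). \tag{16}
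$$
Young's inequality gives $\|G\|\le\int_0^1\theta\,d\theta=1/2$.

The variables $U$ and $V-\mu$ are centred Gaussian quadratic forms with operators $G_s=(G+G^*)/2$ and $\mathcal C=G^*G$. Put $U_0=U/\sqrt\mu$ and $\delta=(V-\mu)/\mu$, so that $\mathsf t_\infty=U_0(1+\delta)^{-1/2}$. Then $\mathrm EU_0^2=1$ and $\mathrm E\delta^2\le1/(2\mu)$. By hypercontractivity, every fixed $L^j$ norm of $U_0$ is $O(1)$, and that of $\delta$ is $O(H^{-1/2})$.

The eigenvalues of $\mathcal C$ are at most $1/4$ and sum to $\mu$. Concavity of the logarithm therefore gives
$$
\mathrm Ee^{-\lambda(1+\delta)}\le\big(1+\lambda/(2\mu)\big)^{-2\mu},\qquad\lambda\ge0 .
$$
Hence every fixed negative moment of $1+\delta$ is bounded for large $H$. With Hölder's inequality, these bounds control all Taylor remainders below.

The cumulant formulas for Gaussian quadratic forms give
$$
\begin{aligned}
\mathrm E[U(V-\mu)]&=2\operatorname{tr}(G_s\mathcal C)=2\langle G^2,G\rangle,\\
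\mathrm E[U^2(V-\mu)]&=8\operatorname{tr}(G_s^2\mathcal C)=4\langle G^3,G\rangle+2\|G^2\|_F^2+2\|\mathcal C\|_F^2,\\
\mathrm E[U^2(V-\mu)^2]&=2\mu\|\mathcal C\|_F^2+8\langle G^2,G\rangle^2+O(H).
\end{aligned}
$$
The last remainder is the fourth joint cumulant, which is bounded by $C\|G_s\|^2\|\mathcal C\|_F^2$.

Let $\kappa_0=\nu_4/(6\nu_2^{3/2})>0$. Expanding in $\delta$ and using (16),
$$
\begin{aligned}
\mathrm E\,\mathsf t_\infty&=-\tfrac12\mathrm E[U_0\delta]+O(H^{-1})=-\kappa_0H^{-1/2}+O(H^{-1}),\\
\sqrt\mu\,\mathrm E[U/V]&=-\mathrm E[U_0\delta]+O(H^{-1})=-2\kappa_0H^{-1/2}+O(H^{-1}),\\
\mathrm E\,\mathsf t_\infty^2&=\mathrm E[U_0^2(1-\delta+\delta^2)]+O(H^{-3/2})
=1+\frac{2(5\nu_4^2-2\nu_2\nu_6)}{45\,\nu_2^3H}+O(H^{-3/2}).
\end{aligned}
$$
By (14) and (15), these give the moment assertions in (ii) and (iii) for large $H$.

Finally, we bound the distance using the test function $\sin(\lambda\,\cdot)$ with $0<\lambda\le1$. Write $U_0=\sum_ja_j(Z_j^2-1)$, where $\sum_j a_j^2=1/2$ and $\max_j|a_j|=O(H^{-1/2})$. Its characteristic function at $\lambda$ has argument
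$$
\tfrac12\sum_j\big(\arctan(2\lambda a_j)-2\lambda a_j\big)=O(\lambda^3H^{-1/2}).
$$
Thus $\mathrm E\sin(\lambda U_0)=O(\lambda^3H^{-1/2})$. Also $\mathrm E[U_0\delta\{1-\cos(\lambda U_0)\}]=O(\lambda^2H^{-1/2})$. Therefore
$$
\begin{aligned}
\mathrm E\sin(\lambda\mathsf t_\infty)&=\mathrm E\sin(\lambda U_0)-\tfrac\lambda2\mathrm E[U_0\delta\cos(\lambda U_0)]+O(H^{-1})\\
&=-\lambda\kappa_0H^{-1/2}+O(\lambda^3H^{-1/2})+O(H^{-1}).
\end{aligned}
$$
Fix $\lambda$ small, and then $H_0$ large enough for this and the preceding conclusions. Since $\mathrm E\sin(\lambda Z)=0$, we obtain $d(\mathsf t_\infty)\ge C^{-1}H^{-1/2}$ for all $H\ge H_0$. Substituting $H=\max(H_0,2/c)$ completes the proof. $\square$
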